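# Learning Random Utility Models from Bounded Slates: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random utility model (RUM) is a distribution over rankings of $n$ items. A user who is shown a slate picks its highest-ranked item. Slates of size $\Theta(\sqrt n)$ are known to be necessary and sufficient to determine all choice probabilities up to a small constant error, but the resulting learning algorithm uses exponentially many observations. We determine how many observations an adaptive learner needs when every slate holds at most $k$ items. For $\sqrt{n\log(1/\varepsilon)}\ll k\le(\varepsilon n^2)^{1/3}/\log^2 n$, learning all slates to total variation error $\varepsilon\to0$ takes
$$\varepsilon^{-(2\pi+o(1))\,n/k}$$
observations. For a small constant error the answer is $e^{\Theta(n/k)}$. Exponentially many observations are therefore unavoidable at the threshold $\sqrt n$, and larger slates reduce the cost, although only for adaptive learners. For predicting the choice from the full slate, we obtain the exact exponent $\pi/\arcsin\frac{k}{2n-k}$ all the way up to $k=n$. The main tool is a smoothing operator on slates that does not depend on the ranking. Its fast eigendecay reduces learning all slates to predicting one.

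## 1 Introduction

Search engines, recommender systems and preference surveys collect data by showing a few items and recording which one is picked. The data are then used to answer questions about other sets of items. A retailer wants the revenue of an assortment that was never displayed. A platform wants the share of users for whom an item is the best in the whole catalogue.

The standard nonparametric model for these tasks is the random utility model. Each user has a ranking, drawn from an arbitrary unknown distribution, and picks the best item on offer. A learner who knows the choice distribution of every slate can answer all such questions at once.

The difficulty is that only small slates can be shown. Chierichetti et al. (2024) proved that exact knowledge of the choices from slates of size $\Theta(\sqrt n)$ is necessary and sufficient to predict all choices to a small constant error. They derived a learning algorithm that uses $\exp(\tilde O(\sqrt n))$ observations, which Chierichetti et al. (2026) record as the best known for general RUMs. Their threshold says when learning is possible. It leaves open whether the exponential cost is necessary, and how that cost changes above the threshold.

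> *How many observed choices are needed to learn a RUM when no slate may hold more than $k$ items?*

We answer this question, including the leading constant in the exponent, for $k$ from just above the threshold up to about $n^{2/3}$. When only the full slate has to be predicted, our answer extends to $k=n$.

Section 2 gives the model and the smoothing operator. Section 3 builds an extrapolation filter and a regression oracle, and proves an oracle inequality. Section 4 presents the learning algorithm, and Section 5 the lower bounds. All proofs are in the appendices.

### 1.1 Related Works

**Learning choice models.** The closest work is Chierichetti et al. (2024), described above. Structured RUMs are much easier to learn. Examples are multinomial logits (Chierichetti et al., 2026) and correlated probits (Cherapanamjeri et al., 2026). We assume no structure.

**Polynomial approximation.** The threshold $\sqrt n$ is that of approximate inclusion–exclusion (Linial and Nisan, 1990) and of the approximate degree of AND (Nisan and Szegedy, 1994). A recent preprint (arXiv:2612.23797) proves an exponential lower bound for the adaptive version of Linial and Nisan's problem, which has a different query model. Diakonikolas, Kane and Ren (2025) learn disjunctions agnostically in time $2^{\tilde O(n^{1/3})}$, by deleting coordinates until low-degree approximation becomes possible. Lemma 4.2 adapts their deletion idea to rankings, and our lower-order term comes from the same balance as their exponent. Our outer loop is the multiplicative-weights method for query release (Hardt and Rothblum, 2010; Gupta et al., 2011).

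**Extrapolation and spectral methods.** The combination of convex duality and complex analysis in Lemma 3.1 comes from population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). There, one sample reveals many coordinates, and the exponent is different. Brown and Grabovsky (2024) found an arcsine exponent for extrapolating completely monotone functions. Hu et al. (2025) use spectral truncation to regress indicator observations on an infinite mixture of known distributions, and we apply this device to a different operator. Ours generates the Moran chain, whose spectral theory is classical (Karlin and McGregor, 1962).

### 1.2 Our Contributions

**The sample complexity of learning all slates.** In the range stated in the abstract, the optimal number of observations is $\varepsilon^{-(2\pi+o(1))n/k}$ (Corollary 5.2). For a small constant error, this gives $2^{\Theta(\sqrt n)}$ when $k$ is a large constant times $\sqrt n$, and $2^{\Theta(n^{0.4})}$ when $k=n^{0.6}$. The algorithm outputs a RUM that is accurate in total variation. The lower bound holds even for estimating one choice probability.

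**An exact exponent for one slate.** Predicting the full slate takes $\varepsilon^{-(1+o(1))\gamma(k/n)}$ observations, where $\gamma(\rho)=\pi/\arcsin\frac{\rho}{2-\rho}$. The exponent is $2$ without a cap, about $3.28$ when 90% of the items may be shown, and about $9.24$ when half may be shown.

**A reduction from all slates to one.** We combine the one-slate estimator with a smoothing operator at an extra cost of $\exp(\tilde O((n/\varepsilon)^{1/3}))$, which preserves its leading exponent. The reduction must be adaptive: non-adaptive learners need $2^{\Omega(\sqrt n)}$ observations for every $k$ (Proposition 5.3).

**Notation:** Logarithms are natural, $[n]=\{1,\dots,n\}$ and $\ell=\log(1/\varepsilon)$. Constants in $O(\cdot)$ are absolute. A *$q$-thinning* of a set keeps each element independently with probability $q$. We write $\Delta f(x)=f(x+1)-f(x)$ and $\mathbf 1_0(x)=\mathbf 1\{x=0\}$. For a signed measure $c$, the total mass of $|c|$ is $\|c\|$, and $\mathrm{sgn}_c$ is the density of $c$ with respect to $|c|$.

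## 2 Model Setup and the Smoothing Operator

### 2.1 Model Setup

A RUM $\mu$ is a distribution over rankings $\sigma$ of $[n]$. Let $X_i^A(\sigma)$ be the number of items of $A$ that $\sigma$ ranks above $i$. A slate is a nonempty set $S\subseteq[n]$, and its choice distribution is
$$\mu_S(i)=\mathbb P_{\sigma\sim\mu}(X_i^S=0),\qquad i\in S.$$
For every ranking, the numbers $X_i^S$, $i\in S$, take each of the values $0,\dots,|S|-1$ once.

The learner queries slates $W$ with $|W|\le k$, and each query returns a fresh sample from $\mu_W$. Queries may be randomized and adaptive.

**Definition 2.1.** Let $m_{\rm all}(n,k,\varepsilon)$ be the least query budget with which some learner, for every $\mu$ and with probability at least $3/4$, outputs a RUM $\nu$ such that $\max_S\mathrm{TV}(\mu_S,\nu_S)\le\varepsilon$. Define $m_{\rm one}(n,k,\varepsilon)$ in the same way for the task of outputting a vector $\hat p$ with $\|\hat p-\mu_{[n]}\|_\infty\le\varepsilon$.

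Clearly $m_{\rm one}\le m_{\rm all}$. Improper learning of all slates, and learning them in $\ell_\infty$, lie between the two.

For $\rho\in(0,1]$ put
$$\omega(\rho)=\frac2\pi\arcsin\frac{\rho}{2-\rho},\qquad \gamma(\rho)=\frac{2}{\omega(\rho)}.$$
Then $2/\rho\le\gamma(\rho)\le2\pi/\rho$, and $\rho\gamma(\rho)\to2\pi$ as $\rho\to0$. We abbreviate $\gamma=\gamma(k/n)$.

Throughout, $\delta\in(0,1/10]$ is an arbitrary slack, and $C_\delta$ is a sufficiently large constant that depends only on $\delta$. Our two assumptions concern the parameters and place no restriction on $\mu$.

**Assumption 1.** $\varepsilon\le1/C_\delta$ and $C_\delta\sqrt{n\ell}\le k\le n$.

**Assumption 2.** $k\le(\varepsilon n^2)^{1/3}/\log^2n$.

Assumption 2 is used only in the upper bound on $m_{\rm all}$.

### 2.2 The Smoothing Operator and Its Eigendecay

**Definition 2.2.** For an integer $b\ge0$ and $f:\{0,\dots,b\}\to\mathbb R$, let
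$$\mathcal G_bf(x)=x(b-x)\big(f(x+1)-2f(x)+f(x-1)\big).$$

This operator generates the Moran chain, which jumps up and down at rate $x(b-x)$ each and is absorbed at $0$ and $b$. Fix a time $t>0$ and an integer cutoff $D\ge1$.

**Lemma 2.3.** Every $f$ has a unique decomposition $f=f_1+\sum_{j=2}^bf_j$, where $f_j$ is a polynomial of degree at most $j$ and $\mathcal G_bf_j=-j(j-1)f_j$. The truncated semigroup
$$\mathcal S_bf=\sum_{j\le D}e^{-j(j-1)t}f_j$$
satisfies $\mathcal S_bf(0)=f(0)$ and $\|e^{t\mathcal G_b}f-\mathcal S_bf\|_\infty\le b\,e^{-D^2t}\|f\|_\infty$.

In our application $b$ depends on the unobserved ranking. The next lemma expresses $\mathcal S_b$ through kernels that do not depend on $b$.

**Lemma 2.4.** For $1\le s\le D$ there is a polynomial $\kappa_s$, depending only on $s,D,t$, with the following properties. If $p_s\sim\mathrm{Beta}(s,s)$, then $\mathbb E\kappa_s(p_s)^2\le16^{2D}$. Moreover, for all $b$, $f$ and $x\in\{0,\dots,b\}$,
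$$\mathcal S_bf(x)=f(0)+\sum_{s=1}^{\min(D,b)}\binom xs\,\mathbb E\Big[\kappa_s(p_s)\,\Delta^sf\big(\mathrm{Bin}(b-s,p_s)\big)\Big].$$

## 3 Extrapolation and Oracle Inequality

### 3.1 An Extrapolation Filter

If we show a $q$-thinning of $S$, item $i$ is chosen with probability $\mathbb E\,q(1-q)^{X_i^S}$. The cap allows only $q\lesssim k/n$. We therefore approximate $\mathbf 1_0$ by a combination of the functions $q(1-q)^x$ with small $q$. Let $w_a(x)=\binom{x+a}{a}^{-1}$, and note that $\sum_{x\ge0}w_2(x)=2$.

**Lemma 3.1.** Let $\rho\in(0,1)$ and $\xi\in(0,1/6]$. There is a signed measure $c$ on $[0,\rho]$ with
$$\|c\|\le M:=2\xi\Big(\frac{16}{\delta^4\xi}\Big)^{\frac1{(1-\delta)\omega(\rho)}}$$
such that $\phi(x)=\int q(1-q)^x\,dc(q)$ satisfies
$$\mathbf 1_0(x)\le\phi(x)\le\mathbf 1_0(x)+4\xi w_2(x),\qquad x=0,\dots,n.$$

The error is summable, which will give bounds in total variation. It is also one-sided, which will let the learner certify its output. Note that $0\le\phi\le2$.

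We now fix the filter. The function $\omega(y)/y$ extends to a positive continuous function on $[0,1]$. Hence there is $\theta\in(0,1/2)$, depending only on $\delta$, with $\omega((1-\theta)y)\ge(1-\delta)\omega(y)$ for all $y\in(0,1]$. Set
$$\rho=(1-\theta)k/n,\qquad\xi=\varepsilon/30,\qquad\zeta=e^{-\theta^2k/2}.$$
By the Chernoff bound, a $q$-thinning of a subset of $[n]$ with $q\le\rho$ has $k$ or more elements with probability at most $\zeta$. Under Assumption 1,
$$(M/\varepsilon)^2\le\varepsilon^{-(1+4\delta)\gamma},\qquad M\zeta\le\varepsilon\,e^{-5\ell n/k}.\tag{1}$$
We verify (1) in Appendix C.

**Theorem 3.2.** Under Assumption 1, $m_{\rm one}(n,k,\varepsilon)\le\varepsilon^{-(1+5\delta)\gamma}$.

### 3.2 Oracle Inequality

Applying Theorem 3.2 to each slate would cost a factor $2^n$. Instead, we smooth the filter so that it becomes nearly a low-degree function of the slate. For $i\in S\subseteq L\subseteq[n]$, define
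$$H^L_{S,i}(\sigma)=\big(e^{t\mathcal G_b}\phi\big)(x),\qquad\text{where } b=X_i^L(\sigma),\ x=X_i^S(\sigma).$$
Since $e^{t\mathcal G_b}$ is a Markov operator and $0$ is absorbing, every ranking satisfies
$$\mathbf 1\{X_i^S=0\}\le H^L_{S,i}\le2.\tag{2}$$
The following oracle estimates $\mathbb E_\mu H^L_{S,i}$ for all $S\subseteq L$ together.

> **Algorithm 1: $\mathsf{Regress}(L,m_0)$**
>
> For each $i\in L$ and each $U\subseteq L\setminus\{i\}$ with $1\le s=|U|\le D$, let $\hat a_{i,U}$ be the mean of $m_0$ independent copies of the following variable $Z$.
>
> 1. Draw $p\sim\mathrm{Beta}(s,s)$, a $p$-thinning $V$ of $L\setminus(U\cup\{i\})$, a uniform subset $U'\subseteq U$, and $q\sim|c|/\|c\|$.
> 2. Let $W$ consist of $i$ and a $q$-thinning of $V\cup U'$.
> 3. If $|W|>k$, set $Z=0$. Otherwise query $W$ and set
> $$Z=\kappa_s(p)\,2^s(-1)^{|U\setminus U'|}\,\|c\|\,\mathrm{sgn}_c(q)\,q\,\mathbf 1\{i\text{ is chosen}\}.$$
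>
> Return $\hat H^L_{S,i}=\phi(0)+\sum_{U\subseteq S\setminus\{i\},\,1\le|U|\le D}\hat a_{i,U}$ for all $i\in S\subseteq L$.

**Theorem 3.3.** Algorithm 1 makes at most $n^{D+1}m_0$ queries, each of size at most $k$. For every $\mu$ and $\lambda\in(0,1)$, with probability at least $1-\lambda$,
$$\max_{i\in S\subseteq L}\big|\hat H^L_{S,i}-\mathbb E_\mu H^L_{S,i}\big|\le2ne^{-D^2t}+(32n)^DM\zeta+\frac{n(32n)^DM}{\lambda\sqrt{m_0}}.$$

The truncation term $2ne^{-D^2t}$ does not contain the large factor $M$, and the sampling term is linear in $M$. These two facts preserve the exponent of Theorem 3.2.

## 4 Algorithm

Set
$$r=\big\lceil(\varepsilon n^2)^{1/3}\big\rceil,\qquad\beta=\log\frac{2n}{\xi},\qquad t=\frac{\xi}{288\,r\beta},\qquad D=\Big\lceil24\beta\sqrt{r/\xi}\Big\rceil.$$
The upper bound in (2) can be loose when many items of $L\setminus S$ precede the best items of $S$. Call a ranking *good for $(S,L)$* if
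$$X_i^{L\setminus S}\le r\,(X_i^S+1)\qquad\text{for all }i\in S.$$

**Lemma 4.1.** If $\sigma$ is good for $(S,L)$, then $\sum_{i\in S}H^L_{S,i}(\sigma)\le1+23\xi$.

For a known RUM, a small family of sets $L$ serves every slate.

**Lemma 4.2.** For every RUM $\nu$ there is a family $\mathcal F(\nu)$ of at most $e^{3\beta n/r}$ sets with the following property. Each slate $S$ is contained in some $L(S)\in\mathcal F(\nu)$ such that $\sigma\sim\nu$ is good for $(S,L(S))$ with probability at least $1-\xi/n$.

The learner keeps a hypothesis $\nu$ and tests it with the oracle on the sets in $\mathcal F(\nu)$. A failed test gives a direction in which to update $\nu$. If all tests pass, then (2) and Lemma 4.1 certify $\nu$ on every slate. Put
$$\alpha=\frac\xi n,\qquad J=\Big\lfloor\frac{2n\log n}{\alpha^2}\Big\rfloor+1,\qquad\lambda=\frac{e^{-3\beta n/r}}{4J},\qquad m_0=\bigg\lceil\Big(\frac{3n(32n)^DM}{\lambda\alpha}\Big)^2\bigg\rceil.$$

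> **Algorithm 2: Learning all slates**
>
> Let $\nu$ be the uniform distribution over rankings. For at most $J$ epochs:
>
> 1. Compute $\mathcal F(\nu)$ and the map $S\mapsto L(S)$.
> 2. Run $\mathsf{Regress}(L,m_0)$ for each $L\in\mathcal F(\nu)$.
> 3. If $\big|\hat H^{L(S)}_{S,i}-\mathbb E_\nu H^{L(S)}_{S,i}\big|\le2\alpha$ for all $S$ and $i\in S$, stop.
> 4. Otherwise pick a violating pair $(S,i)$, and let $\varsigma$ be the sign of the difference. Multiply $\nu(\sigma)$ by $\exp\big(\varsigma\alpha H^{L(S)}_{S,i}(\sigma)\big)$ and normalize.
>
> Return $\nu$.

**Theorem 4.3.** Under Assumptions 1 and 2, Algorithm 2 makes at most $\varepsilon^{-(1+5\delta)\gamma}$ queries, each of size at most $k$. With probability at least $3/4$, its output satisfies $\max_S\mathrm{TV}(\mu_S,\nu_S)\le\varepsilon$.

## 5 Lower Bounds

**Theorem 5.1.** Under Assumption 1, $m_{\rm one}(n,k,\varepsilon)\ge\varepsilon^{-(1-3\delta)\gamma}$.

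The proof uses two RUMs that differ only in the distribution of one item's position. All other items are exchangeable, so every permitted slate is nearly uninformative, however it is selected. Together with Theorems 3.2 and 4.3, this gives our main result.

**Corollary 5.2.** Suppose that $\varepsilon\to0$ and $k^2/(n\log(1/\varepsilon))\to\infty$, with $k\le n$. Then
$$\log m_{\rm one}(n,k,\varepsilon)=(1+o(1))\,\frac{\pi}{\arcsin\frac{k}{2n-k}}\,\log\frac1\varepsilon.$$
If also $k\le(\varepsilon n^2)^{1/3}/\log^2n$, then
$$\log m_{\rm all}(n,k,\varepsilon)=(2\pi+o(1))\,\frac nk\,\log\frac1\varepsilon.$$

Taking $\delta=1/10$ in the three theorems also covers constant errors. There is an absolute constant $C$ such that $\log m_{\rm all}=\Theta(\ell n/k)$ whenever $\varepsilon\le1/C$ and $C\sqrt{n\ell}\le k\le(\varepsilon n^2)^{1/3}/\log^2n$.

The estimator behind Theorem 3.2 is non-adaptive. For learning all slates, adaptivity is necessary.

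**Proposition 5.3.** Let $\varepsilon<1/3$. A learner that fixes its queries before seeing any answer needs $2^{\Omega(\sqrt n)}$ queries to learn all slates to error $\varepsilon$, even when $k=n$.

## 6 Conclusion and Discussion

We have determined the exponential cost of learning a RUM from slates of size between about $\sqrt n$ and $n^{2/3}$. In this range, learning all $2^n-1$ slates has the same leading exponent as estimating one probability on the full slate. Three questions remain.

**Larger slates.** We do not determine $m_{\rm all}$ beyond Assumption 2. Theorem 5.1 still applies there, but the overhead of our reduction is no longer negligible.

**Fixed error.** For constant $\varepsilon$, our bounds on $(k/n)\log m_{\rm all}$ differ by a factor that tends to one as $\varepsilon\to0$. We do not know the exact value for a given $\varepsilon$.

**Computation.** Our results count observations. Algorithm 2 stores a distribution over all rankings, and we do not know whether a learner can attain the same exponent in running time.

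## A Standard Results

**Theorem A.1 (two-constants theorem; Ransford, 1995).** Let $h$ be holomorphic on $\{\operatorname{Re}v>0\}$ and continuous on $\{\operatorname{Re}v\ge0\}$. Suppose that $|h|\le A$ everywhere and $|h|\le B$ on $[1,\infty)$. For $v_0\in(0,1)$ and $\omega'=\frac2\pi\arcsin v_0$,
$$|h(v_0)|\le A^{1-\omega'}B^{\omega'}.$$
Here $\frac2\pi\operatorname{Re}\arcsin v$ is the harmonic measure of the slit $[1,\infty)$ in the half-plane.

**Theorem A.2 (Jacobi polynomials; Szegő, 1975).** For $s\ge1$, let $Q_{s,0},Q_{s,1},\dots$ be the orthonormal polynomials of $\mathrm{Beta}(s,s)$. The polynomial solutions of
$$p(1-p)h''+s(1-2p)h'=-m(m+2s-1)h$$
are the multiples of $Q_{s,m}$. The Legendre polynomials satisfy $|P_m(\pm2)|\le4^m$.

**Lemma A.3 (Cover and Thomas, 2006, Lemma 17.5.1).** If $0<j<N$ and $p=j/N$, then $\mathbb P(\mathrm{Bin}(N,p)=j)\ge(8Np(1-p))^{-1/2}$.

**Theorem A.4 (Nisan and Szegedy, 1994).** A real polynomial that is within $1/3$ of $\mathbf 1_0$ on $\{0,\dots,N\}$ has degree $\Omega(\sqrt N)$.

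## B Proofs in Section 2

**Proof of Lemma 2.3.** The operator $\mathcal G_b$ annihilates affine functions, so the claim is trivial for $b\le1$. For $2\le j\le b$,
$$\mathcal G_b\binom xj=(j-1)(b-j+1)\binom x{j-1}-j(j-1)\binom xj.\tag{3}$$
Thus $\mathcal G_b$ is triangular in this basis, and its diagonal entries for $j\ge2$ are distinct and nonzero. This gives the decomposition.

For $j\ge2$, the function $f_j$ lies in the range of $\mathcal G_b$, so it vanishes at $0$ and $b$. Hence $f_1$ is the affine interpolant of $f$ at these two points. It follows that $\mathcal S_bf(0)=f(0)$ and $\|f-f_1\|_\infty\le2\|f\|_\infty$.

On functions that vanish at $0$ and $b$, the operator $\mathcal G_b$ is symmetric for the Hilbert norm
$$\|g\|_*^2=\sum_{x=1}^{b-1}\frac{g(x)^2}{x(b-x)}.$$
So the $f_j$ with $j\ge2$ are orthogonal. Since $b-1\le x(b-x)\le b^2/4$, we have $\|g\|_*\le\|g\|_\infty\le\frac b2\|g\|_*$. Therefore
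$$\Big\|\sum_{j>D}e^{-j(j-1)t}f_j\Big\|_\infty\le\frac b2\,e^{-D^2t}\|f-f_1\|_*\le b\,e^{-D^2t}\|f\|_\infty.\qquad\square$$

**Proof of Lemma 2.4.** Define
$$\kappa_s(p)=\sum_{j=s}^De^{-j(j-1)t}\,Q_{s,j-s}(0)\,Q_{s,j-s}(p).$$
For $0\le s\le b$ let $B_sf(p)=\mathbb E\,\Delta^sf(\mathrm{Bin}(b-s,p))$. The derivative formula for Bernstein polynomials gives $(B_0f)^{(s)}=\frac{b!}{(b-s)!}B_sf$. Also, $B_sf(0)=\Delta^sf(0)$.

Since $B_0\binom xj=\binom bjp^j$, equation (3) yields
$$B_0\mathcal G_bf=p(1-p)(B_0f)''.$$
So $g=B_0f_j$ has degree at most $j$ and satisfies $p(1-p)g''=-j(j-1)g$. Differentiating $s\ge1$ times, we find that $h=g^{(s)}$ satisfies
$$p(1-p)h''+s(1-2p)h'=-(j-s)(j+s-1)h.$$
By Theorem A.2, $B_sf_j$ is a multiple of $Q_{s,j-s}$ when $j\ge s$. It is zero when $j<s$. In both cases,
$$\mathbb E[\kappa_s(p_s)B_sf_j(p_s)]=\mathbf 1\{j\le D\}\,e^{-j(j-1)t}\,\Delta^sf_j(0).$$
Summing over $j$ gives $\mathbb E[\kappa_s(p_s)B_sf(p_s)]=\Delta^s(\mathcal S_bf)(0)$. The claimed identity is now Newton's interpolation formula for $\mathcal S_bf$.

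For the norm, note that
$$\mathbb E\kappa_s(p_s)^2\le\sum_{m\le D}Q_{s,m}(0)^2=\sup_{\deg h\le D}\frac{h(0)^2}{\mathbb Eh(p_s)^2}.$$
The $\mathrm{Beta}(s,s)$ density is at least $(3/4)^{s-1}$ on $[1/4,3/4]$. Expanding $h$ in the Legendre basis of that interval gives
$$h(0)^2\le2(D+1)^216^D\int_{1/4}^{3/4}h^2.$$
The supremum is therefore at most $2(D+1)^2(64/3)^D\le16^{2D}$. $\square$

## C Proofs in Section 3

**Proof of Lemma 3.1.**

*Step 1: an interpolation inequality.* For a real polynomial $g(z)=\sum_{x=0}^ng_xz^x$, put
$$\|g\|_w=\sum_x|g_x|w_3(x),\qquad\|g\|_\rho=\max_{0\le q\le\rho}|q\,g(1-q)|.$$
For $|z|<1$,
$$|g(z)|\le\|g\|_w\sum_x\binom{x+3}3|z|^x\le\|g\|_w(1-|z|)^{-4}.$$
Let $u=\frac{1+z}{1-z}$, so that $\operatorname{Re}u=\frac{1-|z|^2}{|1-z|^2}$. Where $\operatorname{Re}u\ge\delta$, we have $1-|z|\ge\frac\delta2|1-z|^2$. On that region $h=(1-z)^8g(z)$ satisfies $|h|\le A\|g\|_w$, with $A=16/\delta^4$.

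Let $R=(2-\rho)/\rho$. The ray $u\in[R,\infty)$ corresponds to $z\in[1-\rho,1)$, and there $|h|\le\|g\|_\rho$. Apply Theorem A.1 in the variable $v=(u-\delta)/(R-\delta)$, at the point $z=0$. This gives
$$|g_0|\le(A\|g\|_w)^{1-\omega'}\|g\|_\rho^{\omega'},\qquad\omega'=\frac2\pi\arcsin\frac{1-\delta}{R-\delta}.$$

With $a=R-1$, the function $y\mapsto\arcsin\frac y{a+y}$ vanishes at $0$ and has the decreasing derivative $a/((a+y)\sqrt{a^2+2ay})$. By concavity, $\omega'\ge(1-\delta)\omega(\rho)$. The weighted AM–GM inequality now gives
$$|g_0|\le\xi\|g\|_w+(A/\xi)^{1/\omega'-1}\|g\|_\rho\le\xi\|g\|_w+\frac M2\|g\|_\rho.\tag{4}$$

*Step 2: duality.* Consider the vectors in $\mathbb R^{\{0,\dots,n\}}$ of the form
$$x\mapsto\int_{[0,\rho]}q(1-q)^x\,dc_1(q)-\psi(x),\qquad\|c_1\|\le M/2,\quad|\psi|\le\xi w_3.$$
They form a compact convex set whose support function is the right side of (4). By the separation theorem, this set contains $\mathbf 1_0$. Hence some $\phi_1(x)=\int q(1-q)^x\,dc_1(q)$ with $\|c_1\|\le M/2$ equals $\mathbf 1_0+\psi$, where $|\psi|\le\xi w_3\le\xi w_2$.

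*Step 3: a one-sided error.* Define the positive operator
$$\mathcal Tf(x)=\int_0^12p\,\mathbb Ef(\mathrm{Bin}(x,p))\,dp.$$
It maps $q(1-q)^x$ to $2\int_0^1pq(1-pq)^x\,dp$. So $\mathcal T\phi_1$ has a representing measure on $[0,\rho]$ of norm at most $M$. Using $w_a(x)=\int_0^1ay^{a-1}(1-y)^x\,dy$, we get
$$\mathcal T\mathbf 1_0=w_2,\qquad\mathcal Tw_3(x)=\int_0^16y(1-y)^{x+1}\,dy\le3w_2(x).$$
Set $\phi=\phi_1+2\xi\mathcal T\phi_1$. Its representing measure has norm at most $M/2+2\xi M\le M$. Finally,
$$\phi-\mathbf 1_0=2\xi w_2+(\psi+2\xi\mathcal T\psi),$$
and the term in parentheses is at most $(\xi+6\xi^2)w_2\le2\xi w_2$ in absolute value. $\square$

**Proof of (1).** Since $\omega(\rho)\ge(1-\delta)\omega(k/n)$,
$$2\log\frac M\varepsilon\le\frac{\gamma\,(\ell+\log(480/\delta^4))}{(1-\delta)^2}\le\frac{1+\delta}{(1-\delta)^2}\,\gamma\ell\le(1+4\delta)\gamma\ell$$
for large $C_\delta$. As $\gamma\le2\pi n/k$, this also gives $M\le\varepsilon e^{5\ell n/k}$. If $\theta^2C_\delta^2\ge20$, then $\zeta\le e^{-10\ell n/k}$, and the second inequality follows. $\square$

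**Proof of Theorem 3.2.** Draw $q\sim|c|/\|c\|$ and a $q$-thinning $W$ of $[n]$. If $1\le|W|\le k$, query $W$ and set $Z=\|c\|\,\mathrm{sgn}_c(q)\,e_j$, where $e_j$ is the basis vector of the chosen item. Otherwise set $Z=0$.

Without the cap, coordinate $i$ of $\mathbb EZ$ would equal $\mathbb E\phi(X_i^{[n]})$. The cap changes $\mathbb EZ$ by at most $M\zeta$ in $\ell_1$. Since the numbers $X_i^{[n]}$ are distinct, Lemma 3.1 and (1) give
$$\|\mathbb EZ-\mu_{[n]}\|_1\le8\xi+M\zeta\le\varepsilon/2.$$

The mean $\bar Z$ of $m$ independent copies satisfies $\mathbb E\|\bar Z-\mathbb EZ\|_2^2\le M^2/m$. Take $m=\lceil16M^2/\varepsilon^2\rceil$. Then $\|\bar Z-\mathbb EZ\|_2\le\varepsilon/2$ with probability at least $3/4$. By (1), $m\le\varepsilon^{-(1+5\delta)\gamma}$ for large $C_\delta$. $\square$

**Proof of Theorem 3.3.** For each $i$ there are at most $n^D$ sets $U$, which gives the query bound.

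Let $a_{i,U}$ be the mean that $Z$ would have without the cap. Given $V$, $U'$ and $q$, item $i$ would be chosen with probability $\mathbb E_\mu(1-q)^{X_i^{V\cup U'}}$. Averaging over $q$ and $U'$ gives
$$a_{i,U}=\mathbb E_{\sigma,p,V}\Big[\kappa_s(p)\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,\phi\big(X_i^{V\cup U'}\big)\Big].$$

Fix $\sigma$, and write $b=X_i^L$ and $x=X_i^S$. If some item of $U$ is ranked below $i$, the terms of the inner sum cancel in pairs. Otherwise the sum equals $\Delta^s\phi(X_i^V)$, and $X_i^V\sim\mathrm{Bin}(b-s,p)$ given $p$. Exactly $\binom xs$ subsets of $S\setminus\{i\}$ of size $s$ lie entirely above $i$. Lemma 2.4 therefore gives
$$\phi(0)+\sum_{U\subseteq S\setminus\{i\},\,1\le|U|\le D}a_{i,U}=\mathbb E_\mu\big[(\mathcal S_{X_i^L}\phi)(X_i^S)\big].$$
By Lemma 2.3, the right side is within $2ne^{-D^2t}$ of $\mathbb E_\mu H^L_{S,i}$.

Given $p,V,U',q$, the event $|W|>k$ has probability at most $\zeta$. The norm bound in Lemma 2.4 then gives
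$$|\mathbb EZ-a_{i,U}|\le32^DM\zeta,\qquad\mathbb EZ^2\le(32^DM)^2.$$
So the cap adds at most $(32n)^DM\zeta$ to the bias of any $\hat H^L_{S,i}$. Moreover,
$$\mathbb E\sum_{i,U}\big|\hat a_{i,U}-\mathbb E\hat a_{i,U}\big|\le\frac{n(32n)^DM}{\sqrt{m_0}}.$$
This sum bounds the sampling error of every $\hat H^L_{S,i}$, and Markov's inequality completes the proof. $\square$

## D Proofs in Section 4

**Proof of Lemma 4.1.** The item with $X_i^S=0$ contributes $\phi(0)\le1+4\xi$.

Consider the item with $X_i^S=x\ge1$. Goodness gives $b=X_i^L\le x+r(x+1)\le3rx$. Let $(Y_\tau)$ be the Moran chain started at $x$, and let $T_x$ be the first time at which $|Y_\tau-x|\ge x/2$. Before $T_x$, the total jump rate is at most $3xb\le9rx^2$. Put $\eta=9rt=\xi/(32\beta)$.

The stopped chain is a martingale with $\mathbb E(Y_{t\wedge T_x}-x)^2\le\eta x^2$. Hence $\mathbb P(T_x\le t)\le4\eta$. We use this bound for $x<4\beta$.

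For $|u|\le1$ we have $\cosh u-1\le u^2$. So
$$\exp\big(u(Y_{\tau\wedge T_x}-x)-9rx^2u^2(\tau\wedge T_x)\big)$$
is a supermartingale. For $x\ge4\beta$, taking $u=\pm4\beta/x$ gives
$$\mathbb P(T_x\le t)\le2e^{-2\beta+16\eta\beta^2}\le2e^{-\beta}=\xi/n.$$
The two bounds together yield $\sum_{x\ge1}\mathbb P(T_x\le t)\le16\beta\eta+\xi=3\xi/2$.

On the event $T_x>t$ we have $Y_t>x/2$, so $\phi(Y_t)\le4\xi w_2(Y_t)\le16\xi w_2(x)$. On its complement, $\phi(Y_t)\le2$. Since $\sum_{x\ge1}w_2(x)=1$, the total is at most $1+4\xi+16\xi+3\xi$. $\square$

**Proof of Lemma 4.2.** Call a pair $S\subseteq L$ *unfinished* if $\sigma\sim\nu$ fails to be good for it with probability greater than $\xi/n$. Draw $J_0=\lceil2n^2/\xi\rceil$ rankings from $\nu$. There are at most $3^n$ pairs, and $3^n(1-\xi/n)^{J_0}<1$. We may therefore fix a list $\sigma_1,\dots,\sigma_{J_0}$ that contains, for each unfinished pair, a ranking that is not good for it.

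Given $S$, start from $L=[n]$. While $(S,L)$ is unfinished, choose $j$ and $i\in S$ with
$$X_i^{L\setminus S}(\sigma_j)>r(x+1),\qquad x=X_i^S(\sigma_j).$$
Delete from $L$ every item of $L\setminus S$ that $\sigma_j$ ranks above $i$. This keeps $S\subseteq L$.

Record the step with $x+1$ letters: first the $x$ items of $S$ above $i$, and then the pair $(i,j)$. The record and the current $L$ determine the next $L$, without knowledge of $S$.

A step with $x+1$ letters deletes more than $r(x+1)$ items. So the process stops, and its whole record has at most $n/r$ letters. Let $L(S)$ be the final set. Padding records with a blank letter shows that the number of final sets is at most
$$(1+n+nJ_0)^{n/r}\le(2n/\xi)^{3n/r}=e^{3\beta n/r}.\qquad\square$$

**Proof of Theorem 4.3.**

*Number of queries.* Assumptions 1 and 2 imply $\varepsilon\ge n^{-1/2}$, so $\beta=O(\log n)$. By the choice of $r$ and $D$, and by Assumption 2,
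$$\beta n/r+\beta D=O\big((n/\varepsilon)^{1/3}\log^2n\big)=O(n/k).\tag{5}$$
The algorithm makes at most
$$J\,e^{3\beta n/r}\,n^{D+1}m_0\le(M/\varepsilon)^2e^{O(n/k)}$$
queries. Since $\gamma\ge2n/k$, the last factor is at most $\varepsilon^{-\delta\gamma}$ for large $C_\delta$. The query bound now follows from (1).

*Accuracy of the oracle.* Each of the three terms in Theorem 3.3 is at most $\alpha/3$:

- For the first, $D^2t\ge2\beta$ gives $2ne^{-D^2t}\le\xi^2/(2n)$.
- For the second, (1) and (5) give $(32n)^DM\zeta/\alpha\le e^{O(n/k)-5\ell n/k}\le1/3$.
- For the third, this is the definition of $m_0$.

There are at most $Je^{3\beta n/r}$ calls, and each fails with conditional probability at most $\lambda$. So with probability at least $3/4$, all estimates are within $\alpha$ of their targets. We work on this event.

*Termination.* Suppose that an epoch updates $\nu$ to $\nu'$ using the function $H$ and the sign $\varsigma$. Then $\varsigma(\mathbb E_\mu H-\mathbb E_\nu H)\ge\alpha$. Since $H\in[0,2]$, Hoeffding's lemma gives
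$$\mathrm{KL}(\mu\|\nu')-\mathrm{KL}(\mu\|\nu)=\log\mathbb E_\nu e^{\varsigma\alpha H}-\varsigma\alpha\,\mathbb E_\mu H\le-\alpha^2/2.$$
The initial divergence is at most $\log n!\le n\log n$. Hence there are fewer than $J$ updates, and the algorithm stops in step 3.

*Correctness.* Fix a slate $S$, and write $H_i=H^{L(S)}_{S,i}$ for the functions of the last epoch. Step 3 guarantees $\mathbb E_\mu H_i\le\mathbb E_\nu H_i+3\alpha$. By (2),
$$\max\{\mu_S(i),\nu_S(i)\}\le\mathbb E_\nu H_i+3\alpha.$$
Lemmas 4.1 and 4.2 give
$$\sum_{i\in S}\mathbb E_\nu H_i\le1+23\xi+2n\cdot\frac\xi n=1+25\xi.$$
Therefore
$$\mathrm{TV}(\mu_S,\nu_S)=\sum_{i\in S}\max\{\mu_S(i),\nu_S(i)\}-1\le28\xi\le\varepsilon.\qquad\square$$

## E Proofs in Section 5

Until the proof of Proposition 5.3, let $N=n-1$. For a distribution $P$ on $\{0,\dots,N\}$, define the RUM $\mu^P$ as follows. Order the items of $[N]$ uniformly at random, and insert item $n$ after $x\sim P$ of them.

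On a slate that omits item $n$, the choice is uniform. On a slate with item $n$ and $j$ other items, item $n$ is chosen with probability
$$\mathbb E_{x\sim P}\ \binom{N-x}j\Big/\binom Nj,\tag{6}$$
and the other items share the remaining probability equally.

**Lemma E.1.** Let $g_0,\dots,g_N$ be real numbers with $\sum_x|g_x|\le1$ and $g_0\ge5\varepsilon$. Put
$$d_j=\sum_xg_x\binom{N-x}j\Big/\binom Nj.$$
If $|d_j|\le\tau$ for $1\le j<k$, then $m_{\rm one}\ge3/(8\tau^2)$.

*Proof.* Let $P^\pm$ put mass $\frac12\max(\pm g_x,0)$ at each $x$, a further mass $\frac14$ at $0$, and the remaining mass at $N$. The remaining mass is at least $\frac14$.

For $1\le j<k$, the two probabilities (6) lie in $[\frac14,\frac34]$ and differ by $|d_j|/2$. Bounding KL divergence by $\chi^2$ divergence, each permitted query has divergence at most $\frac43\tau^2$. By the chain rule, the transcripts of $m$ adaptive queries have divergence at most $\frac43m\tau^2$.

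On the full slate, the two probabilities of item $n$ differ by $g_0/2>2\varepsilon$. A successful learner thus identifies the sign with probability $3/4$ under each RUM, so the transcripts are at total variation distance at least $1/2$. Pinsker's inequality gives $\frac43m\tau^2\ge\frac12$. $\square$

**Proof of Theorem 5.1.** In this proof $\rho=k/n$, the constant $\theta$ is chosen afresh, and $\mathrm i=\sqrt{-1}$.

Choose $\rho_1<1$, depending only on $\delta$, with $\gamma(\rho_1)\le2/(1-\delta)$. If $\rho>\rho_1$, apply Lemma E.1 with $g_0=5\varepsilon$ and all other $g_x$ equal to zero. This gives $m_{\rm one}\ge\frac3{200}\varepsilon^{-2}\ge\varepsilon^{-(1-3\delta)\gamma}$ for large $C_\delta$. From now on $\rho\le\rho_1$.

*Step 1: an extremal function.* Put
$$R=\frac{2-\rho}\rho,\qquad T=\frac{(1-\delta)\ell}{\arcsin(1/R)},\qquad v(z)=\frac{1+z}{R(1-z)}.$$
Then $\pi T=(1-\delta)\gamma\ell$ and $T/R\le\ell$. Define
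$$F(z)=e^{-\pi T/2}\,(1-z)^2\cosh\big(T\arccos v(z)\big).$$
The principal arccosine changes sign across $(1,\infty)$, and $\cosh$ is even. So $\cosh(T\arccos v)$ is holomorphic off $(-\infty,-1]$. For $\operatorname{Re}v\ge0$, its modulus is at most $e^{T\operatorname{Re}\arccos v}\le e^{\pi T/2}$. Thus $F$ is holomorphic in the unit disk and continuous on its closure, with real Taylor coefficients $F_x$. Moreover,
$$1\ge F_0\ge\tfrac12e^{-T\arcsin(1/R)}=\tfrac12\varepsilon^{1-\delta}.$$

On the unit circle, away from $z=1$, the number $v$ is imaginary, so $|1-v^2|\ge1$. Since $v'(z)=2/(R(1-z)^2)$, we get $|F'|\le4+2T/R\le4+2\ell$ there. Hence $F$ is Lipschitz on the circle. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\sum_x|F_x|\le1+\frac\pi{\sqrt6}(4+2\ell)\le K:=7+3\ell.$$

*Step 2: $F$ is small near the segment $[1-\rho,1)$.* Put $\tau_0=e^{-(1-\delta)\pi T/2}$. We claim that there is $\theta\in(0,1/10)$, depending only on $\delta$, such that
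$$|z|<1,\quad0<y\le(1+\theta)\rho,\quad|1-z-y|\le\theta y\quad\Longrightarrow\quad|F(z)|\le4\tau_0.\tag{7}$$
Under these conditions,
$$v(z)=\frac{\rho(2-y)}{(2-\rho)y}\,(1+O(\theta)).$$
So $|v|\ge1-O(\theta)$ and $|\arg v|=O(\theta)$. Write $v=\cos(a+\mathrm ib)$ with $0\le a<\pi/2$. Then
$$|v|^2=\cos^2a+\sinh^2b,\qquad|\tan\arg v|=\tan a\,|\tanh b|.$$
Suppose that $a>\delta$. For small $\theta$, the first identity forces $\sinh^2b\ge\frac12\sin^2\delta$. The second then bounds $|\arg v|$ from below by a positive function of $\delta$, which is impossible for small $\theta$. Hence $a\le\delta$, and (7) follows.

*Step 3: a polynomial.* Let $\eta=\theta\rho$, and define
$$g_x=\frac{F_x(1-\eta)^x}K\quad(0\le x\le N),\qquad g(z)=\sum_{x=0}^Ng_xz^x.$$
Then $\sum_x|g_x|\le1$, and $g_0\ge\varepsilon^{1-\delta}/(2K)\ge5\varepsilon$ for large $C_\delta$.

Suppose that $p\in[0,\rho]$ and $|z-(1-p)|\le\theta\eta$. The point $z'=(1-\eta)z$ satisfies $|z'|\le1-\eta/2$. Also, $1-z'$ is within $\theta\eta$ of
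$$y=1-(1-\eta)(1-p)\in[\eta,(1+\theta)\rho].$$
So (7) applies to $z'$. The omitted Taylor terms of $F(z')/K$ have total modulus at most $(1-\eta/2)^n\le e^{-\theta k/2}$. Hence
$$|g(z)|\le4\tau_0+e^{-\theta k/2}.\tag{8}$$

*Step 4: slates of a fixed size.* Fix $1\le j<k$. Put $p=j/N\le\rho$ and $V=Np(1-p)\le k$. For $\vartheta\in[-\pi,\pi]$ let $\chi(\vartheta)=1-p+pe^{\mathrm i\vartheta}$, so that
$$|\chi(\vartheta)|\le e^{-2p(1-p)\vartheta^2/\pi^2}.$$
By the binomial theorem,
$$\Psi(\vartheta):=\sum_xg_x(1-p)^x\chi(\vartheta)^{N-x}=\sum_{l=0}^N\mathbb P(\mathrm{Bin}(N,p)=l)\,d_l\,e^{\mathrm il\vartheta}.$$
Fourier inversion and Lemma A.3 give
$$|d_j|\le\frac{\sqrt{8V}}{2\pi}\int_{-\pi}^\pi|\Psi(\vartheta)|\,d\vartheta.$$
We split this integral into two parts.

First suppose that $p|\vartheta|\le\theta\eta/2$. Then $|\chi-1|\le\theta\eta/2$, so $z=(1-p)/\chi$ is within $\theta\eta$ of $1-p$. Since $\Psi=\chi^Ng(z)$, we may use (8). We also have
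$$\frac{\sqrt{8V}}{2\pi}\int_{-\pi}^\pi|\chi|^N\,d\vartheta\le\frac{\sqrt{8V}}{2\pi}\int_{\mathbb R}e^{-2V\vartheta^2/\pi^2}\,d\vartheta=\sqrt\pi.$$

Now suppose that $p|\vartheta|>\theta\eta/2$. Then $Np\vartheta^2\ge N\theta^4\rho/4\ge\theta^4k/8$. Therefore
$$|\Psi|\le\max(1-p,|\chi|)^N\le e^{-(1-\rho_1)Np\vartheta^2/\pi^2}\le e^{-c_\delta k},$$
where $c_\delta=(1-\rho_1)\theta^4/(8\pi^2)$.

Combining the two parts,
$$|d_j|\le\sqrt\pi\big(4\tau_0+e^{-\theta k/2}\big)+\sqrt{8k}\,e^{-c_\delta k}.$$
By Assumption 1, $\log(1/\tau_0)\le\pi\ell n/k\le\pi k/C_\delta^2$ and $k\ge C_\delta$. So $|d_j|\le8\tau_0$ for large $C_\delta$. Lemma E.1 now gives
$$m_{\rm one}\ge\frac3{512}\,\varepsilon^{-(1-\delta)^2\gamma}\ge\varepsilon^{-(1-3\delta)\gamma}.\qquad\square$$

**Proof of Corollary 5.2.** For each $\delta$, Assumption 1 eventually holds. The first claim follows from Theorems 3.2 and 5.1. Under Assumption 2 we have $k/n\to0$, so $\gamma=(2\pi+o(1))n/k$. The second claim follows from Theorems 4.3 and 5.1 and the inequality $m_{\rm one}\le m_{\rm all}$. $\square$

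**Proof of Proposition 5.3.** Now let $N=\lfloor(n-1)/2\rfloor$. By Theorem A.4 and linear programming duality, there are $d=\Omega(\sqrt n)$ and a vector $\psi$ on $\{0,\dots,N\}$ such that $\|\psi\|_1=1$, $\psi(0)>1/3$, and $\psi$ is orthogonal to all polynomials of degree at most $d$. The distributions $P^\pm=2\max(\pm\psi,0)$ have the same first $d$ moments, and $P^+(0)-P^-(0)>2/3$.

Choose a uniformly random $N$-element set $A\subseteq[n-1]$. Rank the items of $[n-1]\setminus A$ first, in a fixed order. Below them, rank $A\cup\{n\}$ as in the construction of $\mu^{P^\pm}$.

The expression averaged in (6) is a polynomial of degree $j$ in $x$. So a slate $W$ has the same choice distribution under both signs, unless $W\setminus\{n\}$ is a subset of $A$ with more than $d$ elements. For a fixed $W$, this happens with probability at most $2^{-d}$.

Non-adaptive queries are independent of $A$. With $m$ such queries, the two joint laws of $A$ and the transcript are therefore within total variation distance $m2^{-d}$. The output of a successful learner on the slate $A\cup\{n\}$ identifies the sign with probability at least $3/4$. Hence $m\ge2^{d-1}$. $\square$
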